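\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\pstep}[1]{\par\medskip Step #1.\ }

\title{How Much Monotonicity Survives Risk Aversion\\ in Multiunit Auctions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the nonexistence of monotone equilibrium extends in multiunit auctions with independent private values drawn from densities. Define a bidder's adjusted value for a unit as its marginal utility divided by her marginal utility of money at one unit. With CARA bidders, highest-losing-bid, lowest-winning-bid, and discriminatory auctions always have a no-overbidding pure equilibrium that is monotone in adjusted values. This guarantee is best possible. For any strictly increasing concave utilities, an increase in positive values that lowers some adjusted value lowers the corresponding bid of most nearby types in every no-overbidding pure equilibrium, under suitable full-support distributions. With $m$ units, the construction needs a value bound of at least $24m$ times the bidder's second value. Under uniform pricing, we also obtain a locally sharp guarantee for bidders who are at most as risk averse as a benchmark with nondecreasing relative risk aversion.
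\end{abstract}

\section{Introduction}

Government debt and other standardized goods are commonly sold in auctions where a participant submits a bid for each unit she might buy. Much of the theory of these markets rests on monotone equilibrium, in which higher marginal values lead to higher bids. With risk neutrality and independent private values, such equilibria exist under both uniform and discriminatory pricing \citep{Reny1999,McAdams2003,McAdams2006}.

Risk aversion overturns this conclusion. \citet{McAdams2007} gives a counterexample, and \citet{HSX2026} show that one strictly risk-averse bidder is always enough. They construct full-support distributions that exclude admissible monotone equilibrium under uniform pricing with three or more units. Under discriminatory pricing, they exclude monotone equilibrium with a supply that depends on the utilities. Yet some monotonicity remains. \citet{Reny2011} obtains equilibria in which bids do not fall when each marginal value rises by a large enough multiple of the rise in the earlier ones.

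Many comparisons lie between these results. One is the simplest increase of all, which adds the same amount to every marginal value. How far can nonexistence be pushed? That is, for which increases in values is there always an equilibrium in which bids do not fall?

We answer this question for bidders with constant absolute risk aversion (CARA), and the answer is the same under highest-losing-bid, lowest-winning-bid, and discriminatory pricing. For a bidder with utility $u$ and marginal values $t_1\ge\dots\ge t_m$, call
\[
\theta_k(t)=\frac{u(t_1+\dots+t_k)-u(t_1+\dots+t_{k-1})}{u'(t_1)}
\]
her \emph{adjusted value} for unit $k$. Theorem~\ref{thm:cara} shows that, for all independent type densities, there is a no-overbidding pure equilibrium in which bids are nondecreasing in adjusted values. It also gives the converse. If an increase in positive values lowers $\theta_k$, then under suitable full-support densities, every no-overbidding pure equilibrium has lower bids for unit $k$ at most types near the higher one than at most types near the lower one. The converse requires that a rival's values can reach $24m$ times the bidder's second value.

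The characterization yields exact thresholds. Let $m\ge3$, and compare types in $[0,1]^m$ of a bidder with CARA coefficient $r$, allowing rival values up to $24m$. Monotonicity under a common increase in all her values is guaranteed if and only if
\[
r\le\log\frac{m-1}{m-2}.
\]

Both directions extend beyond CARA. Theorem~\ref{thm:reversal} proves the reversal for all strictly increasing concave utilities. It implies both main theorems of \citet{HSX2026}, with one set of distributions and with three units under discriminatory pricing.\footnote{For a CARA coefficient $r$, their general discriminatory construction uses at least $10^{12}/r^2$ units. They also give a three-unit example with $r=10$.} Theorem~\ref{thm:benchmark} concerns uniform pricing when risk aversion is only known to be bounded by that of a benchmark utility with nondecreasing relative risk aversion, such as CRRA with positive wealth. Some equilibrium is then monotone in the benchmark's marginal utilities, and this guarantee is locally sharp over the class.

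The intuition for adjusted values comes from the ordering of bids. To compete for unit $k$, a bidder must bid at least as much for every earlier unit. She gains the marginal utility of unit $k$ when competition is weak, and she pays more when competition is strong. The contrast is greatest when prices are near zero and strong competition leaves her a single unit. The adjusted value is her ratio of gain to cost in that situation. We show that this situation can be forced in every equilibrium, and that for CARA bidders no other situation imposes a further restriction.

Our construction builds on the weak and strong rivals of \citet{HSX2026}. Their constructions select convenient types to compare, and they treat the two payment formats separately. We must reverse a prescribed pair of types, however small the gap in their adjusted values. We do so by shrinking the weak rival's probability and her contested value at the same rate, which reduces all three formats to one scalar problem. The idea of recovering existence by changing the order on types is due to \citet{Reny2011}, and \citet{HSX2025} add perfection to his uniform-price result. Our existence proof uses the modularity of uniform-price payoffs found by \citet{McAdams2003}. It also extends two arguments in the two-unit CARA result of \citet[Proposition~3]{HSX2026}: the recursion for discriminatory bids, and the treatment of limiting ties, which is in the spirit of \citet{JacksonSwinkels2005}.

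Section~\ref{sec:model} describes the model. Section~\ref{sec:cara} treats CARA bidders, Section~\ref{sec:general} treats general utilities, and Section~\ref{sec:conclusion} concludes. The theorems are proved in Appendix~\ref{app:proofs}.

\section{The model}\label{sec:model}

A seller offers $m\ge2$ identical units to $n\ge2$ bidders. A bidder's type is her vector of marginal values, which lies in
\[
T=\{t\in[0,\bar v]^m:t_1\ge\dots\ge t_m\}.
\]
\citet{HSX2026} take $\bar v=1$. Types are private and independent across bidders, and each has a Lebesgue density on $T$. Write $V_q(t)=t_1+\dots+t_q$, with $V_0=0$. If bidder $i$ wins $Q$ units and pays $\pi$, her surplus is $S=V_Q(t)-\pi$ and her utility is $u_i(S)$. Throughout, each $u_i:\R\to\R$ is strictly increasing and concave.

A bid vector is any nonincreasing $b\in\R^m_+$. Unit bids are ranked by amount, then by a uniformly random priority order of the bidders, and then by unit index. The first $m$ win. We consider three formats. Under the two \emph{uniform} formats, every unit is sold at the highest losing bid or at the lowest winning bid, respectively. Under the \emph{discriminatory} format, every unit is sold at the bid that won it.

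For a given bidder, let $c_l$ be the $(m-l+1)$st highest rival bid, so that $c_1\le\dots\le c_m$. She wins unit $l$ if $b_l>c_l$ and loses it if $b_l<c_l$. Her other bids do not affect whether she wins it, even at a tie. Call $b$ \emph{capped} at type $t$ if $b\le t$. Vector inequalities are coordinatewise, and $\ll$ means strict inequality in every coordinate.

\begin{lemma}\label{lem:basic}
Fix a format, the rival bids, and the priority.
\begin{enumerate}
\item[(i)] The price of each unit won lies between the highest losing bid and the bid for that unit.
\item[(ii)] If $b\le b'\le b+h\one$, then $Q\le Q'$ and $S'-S\ge\sum_{l=Q+1}^{Q'}(t_l-b'_l)-mh$.
\item[(iii)] The capped vector $b\wedge t$ yields at least as much surplus as $b$.
\end{enumerate}
\end{lemma}

An \emph{equilibrium} is a profile of measurable pure strategies $\sigma_i$ such that almost every type's bid is optimal among all bid vectors. It is a \emph{no-overbidding} equilibrium if almost every type's bid is capped. Given $\varphi:T\to\R^m$, a strategy is \emph{$\varphi$-monotone} if, on a set of types of probability one,
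\[
\varphi(t)\le\varphi(t')\quad\Longrightarrow\quad\sigma_i(t)\le\sigma_i(t').
\]
It is \emph{monotone} if this holds for $\varphi(t)=t$. We use two other maps, the marginal utilities and the adjusted values:
\[
M^u_k(t)=u(V_k(t))-u(V_{k-1}(t)),\qquad \theta^u_k(t)=\frac{M_k^u(t)}{u'_-(t_1)},
\]
where $u'_-$ is the left derivative.

Let $N_\eta(t)$ be the set of types within $\eta$ of $t$ in the sup norm. The pair $(t,t')$ is \emph{reversible at unit $k$} if, for every sufficiently small $\eta>0$, there are independent densities, bounded above and away from zero on $T$, with the following property. In every no-overbidding equilibrium of each of the three formats, there is a price $s$ such that
\begin{equation}\label{eq:reversal}
\begin{aligned}
&\sigma_{1k}>s\quad\text{on more than two thirds of the volume of }N_\eta(t),\\
&\sigma_{1k}<s\quad\text{on more than two thirds of the volume of }N_\eta(t').
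\end{aligned}
\end{equation}
For interior types and small $\eta$, this implies that
\begin{equation}\label{eq:translate}
\sigma_{1k}(t+e)>\sigma_{1k}(t'+e)\quad\text{for a positive-measure set of }e\in[-\eta,\eta]^m.
\end{equation}
Thus a reversal cannot be removed by changing bids on a null set.

\section{CARA bidders}\label{sec:cara}

Let $u(s)=(1-e^{-rs})/r$, with $u(s)=s$ when $r=0$. The adjusted values are
\begin{equation}\label{eq:theta}
\theta_1(t)=e^{rt_1}u(t_1),\qquad \theta_k(t)=e^{-r(t_2+\dots+t_{k-1})}u(t_k)\quad(k\ge2).
\end{equation}

\begin{theorem}[The exact order for CARA bidders]\label{thm:cara}
Fix $n,m\ge2$, and let the bidders have CARA coefficients $r_1,\dots,r_n\ge0$.
\begin{enumerate}
\item[(a)] For all independent type densities, each of the three formats has a no-overbidding equilibrium in which every $\sigma_i$ is $\theta^{u_i}$-monotone.
\item[(b)] Let $0\ll t\le t'$ be types with $24mt_2'\le\bar v$. If $\theta^{u_1}(t)\not\le\theta^{u_1}(t')$, then $(t,t')$ is reversible at some unit.
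\end{enumerate}
\end{theorem}

\begin{remark}
Take any open set of pairs $t\le t'$ with $24mt'_2\le\bar v$. By the theorem, all densities admit a no-overbidding equilibrium that orders bidder 1's bids on these pairs if and only if her adjusted values are ordered on them. In this sense the order in part (a) is the largest possible. When $r=0$ or $m=2$, it is the coordinatewise order. Part (a) therefore includes existence for risk-neutral bidders and for two-unit auctions with CARA bidders.
\end{remark}

The following example illustrates part (b) and the construction behind it.

\begin{example}
Let $n=2$, $m=3$, $r_1=r=\log4$, and $\bar v=72$. Compare $t^L=(\frac12,\frac12,\frac12)$ with $t^H=(1,1,1)$. Doubling every value lowers the third adjusted value from $1/(4r)$ to $3/(16r)$. Choose $a$ between these numbers. With a small probability $\delta$, the rival is weak and has values near $(a\delta,0,0)$. Otherwise she is strong and has values near $(\bar v,\bar v,0)$.

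The strong rival has so much at stake that she outbids most types of bidder 1 for two units. For such a type, a third bid of $\delta x$ forces her to pay at least $\delta x$ for her remaining unit, in any of the three formats. It also beats the weak rival with some probability $F(x)$. To first order in $\delta$, her gain from bidding $\delta x$ on all three units is
\[
\delta u'(t_1)\,[\theta_3(t)F(x)-x].
\]
The function $F$ is determined in equilibrium, but we need not find it. Whatever $F$ is, the type with the larger $\theta_3$ chooses a weakly larger $x$, and here that type is $t^L$. The two types cannot pool. A pooled choice would satisfy $x\le\theta_3(t^H)<a$, and the weak rival would profit from bidding just above it.
\end{example}

The theorem also identifies the directions in which monotonicity is guaranteed. For $d\in\R^m_+$, say that $\sigma_1$ is \emph{monotone along $d$} if $\sigma_1(t)\le\sigma_1(t+sd)$ whenever $s\ge0$ and both types lie in $[0,1]^m$ and in a fixed set of probability one.

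\begin{corollary}\label{cor:cone}
Let all bidders have CARA utilities, let $r=r_1$, and suppose $m\ge3$ and $\bar v\ge24m$. Fix any of the three formats. A no-overbidding equilibrium with $\sigma_1$ monotone along $d$ exists for all independent densities if and only if
\begin{equation}\label{eq:cone}
d_k\ge(e^r-1)(d_2+\dots+d_{k-1}),\qquad k=3,\dots,m.
\end{equation}
For $d=\one$, this condition is $r\le\log\frac{m-1}{m-2}$.
\end{corollary}

\begin{proof}
The first two adjusted values are nondecreasing along $d$. For $k\ge3$, the derivative of $\theta_k$ along $d$ has the sign of $d_k-(e^{rt_k}-1)(d_2+\dots+d_{k-1})$. Under \eqref{eq:cone}, it is nonnegative on $[0,1]^m$, and Theorem~\ref{thm:cara}(a) applies. Otherwise it is negative for some $k$ at an interior type $t$ whose values are all slightly below one. Apply Theorem~\ref{thm:cara}(b) and \eqref{eq:translate} to $(t,t+sd)$ for small $s>0$.
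\end{proof}

For comparison, the uniform-price order of \citet{Reny2011} requires $d_k\ge\alpha(d_1+\dots+d_{k-1})$, where $\alpha=u'(-m)/u'(m)-1$. Under CARA, $\alpha=e^{2rm}-1$. The exact coefficient in \eqref{eq:cone} does not depend on the supply, and the first value does not enter.

\section{General utilities}\label{sec:general}

The reversal requires neither a functional form nor differentiability.

\begin{theorem}[Reversal of a prescribed pair]\label{thm:reversal}
Fix $n,m\ge2$, $k\in\{2,\dots,m\}$, and any strictly increasing concave utilities. Let $t^L,t^H\gg0$ be types with $24m\max\{t_2^L,t_2^H\}\le\bar v$. If $\theta_k^{u_1}(t^L)>\theta_k^{u_1}(t^H)$, then $(t^L,t^H)$ is reversible at unit $k$.
\end{theorem}

\begin{corollary}\label{cor:universal}
Let $\bar v=1$, $n\ge2$, and $m\ge3$, and let $u_1$ be strictly concave. There are independent densities, bounded above and away from zero, under which none of the three formats has a monotone no-overbidding equilibrium.
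\end{corollary}

\begin{proof}
Take interior types that differ only in their second values, with $t_2^L<t_2^H\le1/(24m)$. Strict concavity gives $\theta^{u_1}_3(t^L)>\theta^{u_1}_3(t^H)$. Apply Theorem~\ref{thm:reversal} and \eqref{eq:translate}.
\end{proof}

\citet[Lemmas 1 and 2]{HSX2026} show that admissible uniform-price bids are capped, and that every discriminatory equilibrium under independent full-support distributions has no overbidding. Corollary~\ref{cor:universal} therefore implies their Theorems 1 and 2.

We next give a matching guarantee when only an upper bound on risk aversion is known. A \emph{benchmark} is a concave $C^1$ function $w$ on $[0,\infty)$ with $w'>0$ such that
\begin{equation}\label{eq:irra}
w'(\lambda x)/w'(x)\ \text{ is nonincreasing in $x$ for every }\lambda\ge1.
\end{equation}
This says that relative risk aversion over surplus is nondecreasing. It holds for CARA utility and for CRRA utility with any positive initial wealth. As usual, $u$ is \emph{at most as risk averse as} $w$ if $u=\psi\circ w$ on $[0,\infty)$ for a convex function $\psi$.

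\begin{theorem}[Bounded risk aversion under uniform pricing]\label{thm:benchmark}
Fix $n,m\ge2$ and benchmarks $w_1,\dots,w_n$.
\begin{enumerate}
\item[(a)] Suppose each $u_i$ is at most as risk averse as $w_i$. For all independent type densities, both uniform formats have a no-overbidding equilibrium in which every $\sigma_i$ is $M^{w_i}$-monotone.
\item[(b)] Let $t$ be an interior type with $24mt_2<\bar v$. Suppose that $M_k^{w_1}$ has a negative derivative at $t$ along some $d\ge0$. Then there is a strictly increasing concave $u_1$, at most as risk averse as $w_1$, for which $(t,t+sd)$ is reversible at unit $k$ for all small $s>0$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:gap}
Suppose that $u_1$ is itself a benchmark. The guarantee in Theorem~\ref{thm:benchmark}(a) and the reversal condition in Theorem~\ref{thm:reversal} then differ only by the factor $u_1'(t_1')/u_1'(t_1)$. They match for types with the same first value. They nearly match when one unit is small relative to the bidder's risk tolerance.
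\end{remark}

\section{Conclusion}\label{sec:conclusion}

With CARA bidders and independent type densities, the three standard formats always have an equilibrium that is monotone in adjusted values. When rival values can be sufficiently high, every other increase in positive values can be reversed. This marks the limit of the nonexistence results of \citet{HSX2026} for these bidders. Under uniform pricing, marginal utilities play a similar role for bidders whose risk aversion is bounded by a benchmark.

Two questions remain open. For a fixed non-CARA utility, we do not close the gap in Remark~\ref{rem:gap}, and we give no positive result under discriminatory pricing. We also do not determine which pairs are reversible when the bidder's second value exceeds $\bar v/(24m)$.

\appendix
\section{Appendix}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:reversal}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
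Part (i) follows from the payment rules. In part (ii), no unit is lost, the price of each retained unit rises by at most $h$, and each new unit costs at most its bid. Part (iii) is the capping argument of \citet{HSX2026}. Capping does not raise the price of a retained unit. If unit $l$ is lost, its bid was cut to $t_l$, so $t_l\le c_l$. The rival bid $c_l$ originally lost, so by (i) the unit originally cost at least $t_l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reversal}]
Write $u=u_1$ and $\theta_J=\theta_k^{u}(t^J)$ for $J\in\{L,H\}$. Put $y=\max\{t_2^L,t_2^H\}$ and $\kappa=(m-1)y/\bar v$, so that $8\kappa<1/3$. Fix $a\in(\theta_H,\theta_L)$.

\pstep{1} We construct the distributions. Let $\delta=\sqrt\eta$, and define
\[
t^S=(\underbrace{\bar v,\dots,\bar v}_{m-1},0),\qquad
t^W=(\underbrace{\bar v,\dots,\bar v}_{m-k},a\delta,\underbrace{0,\dots,0}_{k-1}).
\]
For $J\in\{L,H,S,W\}$, let $U_J$ be uniform on $N_\eta(t^J)$. Call the types in these sets low, high, strong, and weak. The \emph{basic} distributions are
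\[
\mu_1=\tfrac12U_L+\tfrac12U_H,\qquad \mu_2=(1-\delta)U_S+\delta U_W,
\]
with $\mu_i$ uniform on $N_\eta(0)$ for $i\ge3$. Bidder $i$'s actual distribution puts weight $1-\eta$ on $\mu_i$ and weight $\eta$ on the uniform distribution on $T$. Its density is bounded above and away from zero.

Suppose the theorem fails for these densities. Then there are a sequence $\eta\to0$ and no-overbidding equilibria, each in one of the three formats, for which no price $s$ satisfies \eqref{eq:reversal}. Discard the null sets of types that overbid or do not optimize.

All deviations below are capped for small $\eta$, so all surpluses lie in $[0,m\bar v]$. On any bounded interval, the slopes of each utility are bounded above and away from zero. We compute all probabilities under the basic distributions, which changes interim payoffs by $O(\eta)=o(\delta)$. Bidders $i\ge3$ then bid at most $\eta$. All error terms are uniform over types.

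\pstep{2} We show that most types of bidder 1 never take a high-valued unit from bidder 2. Let $q=m-1$ for a strong type and $q=m-k$ for a weak type, omitting the weak case if $k=m$. Such a type can bid $y+2\eta$ on $q$ units and zero on the rest. Only bidder 1's first bid can reach this level, so she wins these units and earns at least $q(\bar v-y)-O(\eta)$. By optimality and Jensen's inequality, her expected equilibrium surplus is also at least $q(\bar v-y)-O(\eta)$. It is at most $q\bar v-\bar v\Prb(Q_2<q)+O(\delta)$. Hence, conditional on any such type,
\[
\Prb(Q_2<q)\le\kappa+O(\delta).
\]

Let $b_{2q}$ be this type's $q$th bid. If $\sigma_{1,m-q+1}\ge b_{2q}$ and bidder 1 has priority over bidder 2, then $Q_2<q$. Thus
\[
\mu_1\{\sigma_{1,m-q+1}\ge b_{2q}\}\le2\kappa+O(\delta).
\]
As the strong type varies, these sets are upper level sets of one function, so their union obeys the same bound. The same holds as the weak type varies. Call a low or high type \emph{ordinary} if it lies in neither union. An ordinary type wins at most one unit against a strong rival and at most $k$ units against a weak rival. Under each of $U_L$ and $U_H$, the types that are not ordinary have probability at most $8\kappa+O(\delta)$.

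\pstep{3} We derive the scalar problem. Let $\xi=b_{2,m-k+1}/\delta$ be the weak rival's rescaled bid for the contested unit, and let $F_\eta$ be its distribution function under $U_W$. Since $0\le\xi\le a+\delta$, we may assume that $F_\eta$ converges weakly to some $F$ with $F(a)=1$. The function $\theta_JF(z)-z$ is upper semicontinuous on $[0,\infty)$, nonnegative at zero, and negative for $z>\theta_J$. Its set of maximizers $X_J$ is therefore a nonempty compact subset of $[0,\theta_J]$.

Fix an ordinary type $t\in N_\eta(t^J)$. Let $x=\sigma_{1k}(t)/\delta$, and let $p$ be her probability of winning $k$ units against a weak rival. Winning $k$ units requires $\xi\le x$, so $p\le F_\eta(x)$. Against a strong rival, her surplus is at most $t_1-\delta x$. Indeed, if she wins one unit, her $k$th bid loses and Lemma~\ref{lem:basic}(i) applies. If she wins none, the bound follows from $\delta x\le t_1$. Put
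\[
A_J=(1-\delta)u(t_1^J)+\delta u(V_{k-1}(t^J)).
\]
Ignoring payments against the weak rival and using concavity, we bound her equilibrium payoff above by
\begin{equation}\label{eq:upper}
A_J+\delta u'_-(t_1^J)\,[\theta_Jp-(1-\delta)x]+o(\delta).
\end{equation}

For fixed $z>0$, let her instead bid $\delta z$ on $k$ units and zero on the rest. For small $\eta$, we have $\eta<\delta z\le t_k$. Against a strong rival, she wins at least one unit and earns at least $t_1-\delta z$. Against a weak rival, she earns at least $V_{k-1}(t)-k\delta z$, and at least $V_k(t)-k\delta z$ if $\xi<z$. Her payoff is therefore at least
\begin{equation}\label{eq:lower}
A_J+\delta u'_-(t_1^J)\,[\theta_J\Prb(\xi<z)-z]-o(\delta).
\end{equation}
Comparing \eqref{eq:upper} with \eqref{eq:lower} gives, at every continuity point $z>0$ of $F$,
\[
\theta_Jp-(1-\delta)x\ge\theta_JF(z)-z-o(1).
\]
In particular, $x$ stays bounded. Let $(x^*,p^*)$ be an accumulation point along any sequence of ordinary types in $N_\eta(t^J)$. Weak convergence gives $p^*\le F(x^*)$. Right continuity of $F$ gives $\theta_Jp^*-x^*\ge\theta_JF(z)-z$ for all $z\ge0$. Hence
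\begin{equation}\label{eq:limit}
x^*\in X_J\quad\text{and}\quad p^*=F(x^*).
\end{equation}

\pstep{4} We show that low types pool in the limit. Let $\beta=\max X_H$, so that $\beta\le\theta_H<a$. If $0\le z<\beta$, then $\theta_H[F(\beta)-F(z)]\ge\beta-z>0$, and so $\theta_L[F(\beta)-F(z)]>\beta-z$. Thus $X_L\subset[\beta,\infty)$.

Fix $h>0$. By \eqref{eq:limit}, all ordinary high types have $x<\beta+h$ for small $\eta$. The second line of \eqref{eq:reversal} then holds with $s=\delta(\beta+h)$, so the first line fails. Consequently, for small $\eta$, the ordinary low types with $x\le\beta+h$ have $U_L$-probability at least $\gamma:=(1/3-8\kappa)/2>0$. Let $h$ tend to zero slowly along the sequence. We obtain sets $C_\eta$ of ordinary low types with $U_L(C_\eta)\ge\gamma$ on which $x\le\beta+o(1)$. By \eqref{eq:limit}, $\beta\in X_L$ and
\begin{equation}\label{eq:pool}
(x,p)\longrightarrow(\beta,F(\beta))\quad\text{uniformly on }C_\eta.
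\end{equation}
Since $\theta_LF(\beta)-\beta\ge\theta_L-a>0$, we have $F(\beta)>0$. It follows that
\begin{equation}\label{eq:mass}
F(\beta-h)<F(\beta)\quad\text{for every }h>0.
\end{equation}
For $h>\beta$, the left side is zero. For $h\le\beta$, equality would contradict $\beta\in X_L$.

\pstep{5} We show that the weak rival has a profitable deviation. Choose $h,h'>0$ such that $\beta+h'<a$ and $F$ is continuous at $\beta-h$ and $\beta+h'$. Let every weak type with $\beta-h<\xi\le\beta+h'$ replace each of her first $m-k+1$ bids by its maximum with $\delta(\beta+h')$. No bid rises by more than $\delta(h+h')$.

Conditional on a weak rival, let $E$ be the event that bidder 1's type lies in $C_\eta$, that bidder 1 wins $k$ units in equilibrium, and that $\xi>\beta-h$. By \eqref{eq:pool},
\[
\liminf\Prb(E)\ge\frac\gamma2\,[F(\beta)-F(\beta-h)].
\]
On $E$, for small $\eta$, we have $\xi\le x<\beta+h'$, so the rival deviates. She originally wins at most $m-k$ units. After the deviation she wins unit $m-k+1$, because only bidder 1's first $k-1$ bids can reach $\delta(\beta+h')$. By Lemma~\ref{lem:basic}(ii), the surplus of a deviating type changes by at least
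\[
\delta(a-\delta-\beta-h')\one_E-m\delta(h+h').
\]

Let $\underline\ell>0$ and $\overline\ell$ bound the slopes of $u_2$ on $[0,m\bar v]$. If $g,g'\ge0$, a surplus change of at least $g-g'$ gives a utility change of at least $\underline\ell g-\overline\ell g'$. Average the optimality inequalities over weak types, divide by $\delta$, and let $\eta\to0$. This yields
\[
\frac{\underline\ell\gamma}2(a-\beta-h')[F(\beta)-F(\beta-h)]
\le\overline\ell m(h+h')[F(\beta+h')-F(\beta-h)].
\]
Let $h'\downarrow0$ and cancel the bracket, which is positive by \eqref{eq:mass}. Then $\underline\ell\gamma(a-\beta)/2\le\overline\ell mh$. This fails for small $h$, a contradiction.
\end{proof}

\subsection{Monotone best replies}

We treat two cases together.
\begin{enumerate}
\item[(A)] The utility $u$ is CARA, $\varphi=\theta^u$, and the format is any of the three.
\item[(B)] The utility $u$ is at most as risk averse as a benchmark $w$, $\varphi=M^w$, and pricing is uniform.
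\end{enumerate}
Let $G\subset[0,\bar v]$ be a finite grid containing zero. Fix a distribution of rival bids and priority, and let $P_l(s)$ be the probability that a bid $s$ for unit $l$ wins.

\begin{lemma}\label{lem:replies}
Assume (A) or (B), and suppose that every $P_l$ is strictly increasing on $G$. Let $t,t'$ be interior types with $\varphi(t)\ll\varphi(t')$. If $b$ and $b'$ are optimal among the capped grid vectors at $t$ and $t'$, respectively, then $b\le b'$.
\end{lemma}

\begin{proof}
First, $t\ll t'$. This follows by induction on the coordinate, because $\varphi_l$ is strictly increasing in $t_l$, nonincreasing in the earlier values, and independent of the later ones.

In case (A), put $\Theta_q=\theta_2+\dots+\theta_q$, with $\Theta_1=0$. By \eqref{eq:theta}, $1-r\Theta_q=e^{-r(t_2+\dots+t_q)}$. Hence, for $q\ge1$ and any payment $\pi$,
\begin{equation}\label{eq:affine}
e^{rt_1}u(V_q(t)-\pi)=\theta_1(t)+e^{r\pi}\Theta_q(t)+u(-\pi).
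\end{equation}
After multiplication by $e^{rt_1}$, utility is thus affine in the adjusted values. We use this normalization throughout case (A). Write $\Delta f=f(t')-f(t)$ for any function $f$ of the type.

\pstep{1} Under uniform pricing, payoffs are modular in the bid vector. This is the observation of \citet{McAdams2003}, which we verify for completeness. Fix the rival bids and priority. When $q\ge1$ units are won, the highest losing bid is $\max\{c_q,b_{q+1}\}$ and the lowest winning bid is $\min\{b_q,c_{q+1}\}$, where $b_{m+1}=0$ and $c_{m+1}=\infty$.

Let any two vectors $b,b'$ win $q\le q'$ units. Then $b\wedge b'$ wins $q$ units and $b\vee b'$ wins $q'$. If $q=q'$, the payment depends on a single own coordinate, so the meet and join produce the same two payments as $b$ and $b'$. If $q<q'$, then $b_{q+1}\le c_{q+1}\le c_{q'}\le b'_{q'}$. The price formulas then show that $b\wedge b'$ pays the same as $b$, and $b\vee b'$ pays the same as $b'$. In either case, the meet and join give the same total utility as $b$ and $b'$.

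\pstep{2} Let $D(q,p)$ be the utility of $t'$ minus that of $t$ from buying $q$ units at price $p\ge0$. We claim that
\begin{equation}\label{eq:D}
D\text{ is nondecreasing in }p,\qquad D(l,p)>D(l-1,p)\ \text{ whenever }p\le t_l.
\end{equation}
In case (A), $D(0,p)=0$, and \eqref{eq:affine} gives $D(q,p)=\Delta\theta_1+e^{rqp}\Delta\Theta_q$ for $q\ge1$. Both claims follow.

In case (B), the first claim follows from concavity of $u$, and the second is immediate for $l=1$. Let $l\ge2$ and $\lambda=l/(l-1)$. Move $(x,y)$ from $(V_{l-1}(t),V_l(t))$ to $(V_{l-1}(t'),V_l(t'))$ so that $(w(x),w(y))$ has constant velocity $(\nu_x,\nu_y)$. Since $M^w(t)\ll M^w(t')$, we have $0<\nu_x<\nu_y$. Thus $y>x$ along the path, and $y-x$ increases by concavity of $w$. In particular, $y-x\ge t_l\ge p$.

The inequality $y\le\lambda x$ holds at both ends because marginal values are ordered. It holds along the path because \eqref{eq:irra} makes $z\mapsto w(\lambda w^{-1}(z))$ concave. It follows that $x\ge(l-1)(y-x)\ge(l-1)p$. Hence $\rho:=1-(l-1)p/x$ lies in $[0,1]$, and $0\le y-lp\le\rho y$. Concavity and \eqref{eq:irra} give
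\[
\frac{w'(y-lp)}{w'(y)}\ge\frac{w'(\rho y)}{w'(y)}\ge\frac{w'(\rho x)}{w'(x)}=\frac{w'(x-(l-1)p)}{w'(x)}.
\]
The derivative of $w(y-lp)-w(x-(l-1)p)$ along the path is $\nu_y$ times the first ratio minus $\nu_x$ times the last, so it is positive. Therefore the interval
\[
\bigl[w(V_{l-1}-(l-1)p),\ w(V_l-lp)\bigr]
\]
is strictly longer at $t'$ than at $t$, and it starts no lower. Since $u=\psi\circ w$ with $\psi$ convex and strictly increasing, the increment of $\psi$ over this interval is strictly larger at $t'$. This proves \eqref{eq:D}.

\pstep{3} We complete the uniform-price case. Suppose that the optimal vectors satisfy $b\not\le b'$. Moving from $b\wedge b'$ to $b$ weakly raises quantity and price in every state. It strictly raises quantity with positive probability, by the assumption on $P_l$. Since $b\le t$, the new price is at most $t_l$ for every unit $l$ won. Raise first the price and then the quantity, and apply \eqref{eq:D}. The expected gain from the move is strictly larger at $t'$ than at $t$, where it is nonnegative by optimality. By Step 1, type $t'$ strictly prefers $b\vee b'$ to $b'$. As $b\vee b'\le t'$, this is a contradiction.

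\pstep{4} Consider discriminatory pricing in case (A). Summing the utility increments from successive units, we write normalized expected utility as
\[
\sum_{l=1}^m e^{r(b_1+\dots+b_{l-1})}P_l(b_l)\,g_l(t,b_l),\qquad
g_l(t,s)=e^{rt_1}[u(V_l-s)-u(V_{l-1})].
\]
By \eqref{eq:affine}, $g_l(t,s)=\theta_l+(e^{rs}-1)\Theta_l+u(-s)$. Thus $P_l(s)\Delta g_l(s)$ is nonnegative and strictly increasing on $G$. Set $R_{m+1}=0$, and define recursively
\begin{align*}
\Psi_l(t,s)&=P_l(s)g_l(t,s)+e^{rs}R_{l+1}(t,s),\\
R_l(t,a)&=\max\{\Psi_l(t,s):s\in G,\ s\le a\wedge t_l\}.
\end{align*}

We show by backward induction that $\Delta R_l$ is nonnegative and nondecreasing, using the argument of \citet{Topkis1978}. If this holds for $l+1$, then $\Delta\Psi_l$ is nonnegative and strictly increasing. Since $t_l\le t_l'$, we obtain $\Delta R_l\ge0$. For $a<a'$, let $s$ attain $R_l(t,a')$ and let $s'$ attain $R_l(t',a)$. Then $s\wedge s'$ is feasible at $(t,a)$, and $s\vee s'$ is feasible at $(t',a')$. Hence
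\[
R_l(t,a)+R_l(t',a')\ge\Psi_l(t,s\wedge s')+\Psi_l(t',s\vee s')\ge R_l(t,a')+R_l(t',a),
\]
which completes the induction.

Put $b_0=b_0'=\bar v$. Optimality of $b$ requires $b_l$ to attain $R_l(t,b_{l-1})$, and likewise for $b'$. Suppose $l$ is the first index with $b_l>b_l'$. Then $b_l'$ is feasible at $(t,b_{l-1})$, and $b_l$ is feasible at $(t',b'_{l-1})$. Adding the two optimality inequalities gives $\Delta\Psi_l(b_l)\le\Delta\Psi_l(b_l')$, a contradiction.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:cara} and~\ref{thm:benchmark}}

We use the following standard result \citep{RadnerRosenthal1982,MilgromWeber1985}. A Bayesian game has a pure equilibrium if it has finitely many players and actions, independent atomless types, and bounded measurable payoffs that depend only on the actions and the player's own type.

\begin{proof}[Proof of Theorems~\ref{thm:cara}(a) and~\ref{thm:benchmark}(a)]
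Let $\varphi_i$ be $\theta^{u_i}$ or $M^{w_i}$, as appropriate.

\pstep{1} We construct equilibria on grids. Restrict bids to $G_N=\{0,\bar v/N,\dots,\bar v\}$, and give uncapped bids a payoff below $u_i(0)$, so that they are never used. With probability $1/N$, compute each bidder's payoff against a fictitious rival who bids one uniformly distributed amount in $[0,\bar v]$ for all $m$ units. This game has a pure equilibrium $\sigma^N$. After a change on a set of probability zero, every type best replies. The fictitious rival makes each $P_l$ strictly increasing. By Lemma~\ref{lem:replies}, for interior types,
\begin{equation}\label{eq:gridmono}
\varphi_i(t)\ll\varphi_i(t')\quad\Longrightarrow\quad\sigma_i^N(t)\le\sigma_i^N(t').
\end{equation}

\pstep{2} We extract a limit. For $z\in\R^m$, let $f_i^N(z)$ be the coordinatewise supremum of $\sigma_i^N(t)$ over interior types with $\varphi_i(t)\ll z$, or zero if there are none. This function is nondecreasing. By \eqref{eq:gridmono},
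\[
f_i^N(z)\le\sigma_i^N(t)\le f_i^N(z')\quad\text{whenever $t$ is interior and }z\ll\varphi_i(t)\ll z'.
\]
Pass to a subsequence along which all $f_i^N$ converge at every rational point. Extend each limit to a nondecreasing function $f_i$ on $\R^m$ by taking suprema over lower rational points. Then $\sigma_i^N(t)\to f_i(\varphi_i(t))$ at every interior $t$ such that $f_i$ is continuous at $\varphi_i(t)$.

A bounded monotone function on $\R^m$ is continuous almost everywhere. Moreover, $\varphi_i$ has a Lipschitz inverse on $\varphi_i(T)$. This follows from $w(V_l)=w(0)+M_1^w+\dots+M_l^w$ in case (B) and from \eqref{eq:theta} in case (A). Hence $\sigma_i^N$ converges almost everywhere to a measurable, capped, $\varphi_i$-monotone strategy $\sigma_i$.

\pstep{3} We bound deviation payoffs. This step and the next follow the proof of Proposition~3 in \citet{HSX2026}. Let $Y_i^N(t)$ be type $t$'s expected utility under $\sigma^N$ in the actual auction. Define $c_l$ from the limiting rival strategies. For almost every $t$, we have $\Prb(c_l=t_l)=0$ for all $l$, because each $c_l$ has at most countably many atoms.

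Fix such a type and a capped vector $d$. Let $Q_i^+(d)$ and $S_i^+(d)$ be her quantity and surplus against $\sigma_{-i}$ when she has top priority. Thus $Q_i^+(d)$ counts the units with $d_l\ge c_l$. Unit prices do not depend on priority, so by Lemma~\ref{lem:basic}(i), $S_i^+(d)$ is at least her surplus under any priority.

For $h>0$, round $(d+h\one)\wedge t$ down to $G_N$. If $l\le Q_i^+(d)$, then $\min\{d_l+h,t_l\}>c_l$ almost surely, so the rounded vector eventually wins unit $l$ against $\sigma_{-i}^N$. In the limit, each such unit costs at most $h$ more than under $d$. Any other unit won adds nonnegative surplus. The lower limit of her surplus is therefore at least $S_i^+(d)-mh$. The fictitious rival changes payoffs by $O(1/N)$. Applying grid optimality and Fatou's lemma, and then letting $h\downarrow0$, we obtain
\begin{equation}\label{eq:secure}
\liminf_N Y_i^N(t)\ge\E\bigl[u_i(S_i^+(d))\mid t\bigr].
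\end{equation}

\pstep{4} We exclude ties that affect the allocation. Write $Q_i^+$ and $S_i^+$ for the above quantities at bidder $i$'s limiting bid, and $S_i^N$ for her surplus under $\sigma^N$. Integrating \eqref{eq:secure} gives
\begin{equation}\label{eq:sum}
\liminf_N\sum_i\E\,u_i(S_i^N)\ge\sum_i\E\,u_i(S_i^+).
\end{equation}

Fix a priority and a type profile outside a null set. Consider any subsequence along which the allocation $(q_i)$ is constant. Then $q_i\le Q_i^+$, and $S_i^N$ converges to a number no greater than $S_i^+$. The inequality is strict if $q_i<Q_i^+$. Indeed, the limiting bid for unit $l=Q_i^+$ then equals $c_l$, which is strictly below the bidder's value for that unit. There are finitely many allocations, and each sums to $m$. Hence
\[
\limsup_N\sum_iu_i(S_i^N)\le\sum_iu_i(S_i^+),
\]
with strict inequality whenever $\sum_iQ_i^+>m$. By \eqref{eq:sum} and the reverse Fatou inequality, $\sum_iQ_i^+=m$ almost surely.

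It follows that bidder $i$ almost surely wins $Q_i^+$ units under $\sigma$, and also under $\sigma^N$ for all large $N$. For almost every $t$, $Y_i^N(t)$ therefore converges to her expected utility under $\sigma$. By \eqref{eq:secure}, no capped deviation is profitable. Lemma~\ref{lem:basic}(iii) covers all other deviations, so $\sigma$ is an equilibrium.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:cara}(b) and~\ref{thm:benchmark}(b)]
In Theorem~\ref{thm:cara}(b), $t\le t'$ implies $\theta_1(t)\le\theta_1(t')$. Hence $\theta_k(t)>\theta_k(t')$ for some $k\ge2$, and Theorem~\ref{thm:reversal} applies.

In Theorem~\ref{thm:benchmark}(b), write $w=w_1$. The hypothesis is
\begin{equation}\label{eq:direction}
w'(V_k(t))\,(d_1+\dots+d_k)<w'(V_{k-1}(t))\,(d_1+\dots+d_{k-1}),
\end{equation}
which requires $k\ge2$. For $0<\varepsilon<t_2$, let $u_1$ equal $w$ on $[t_1+\varepsilon,\infty)$ and follow the tangent line of $w$ at $t_1+\varepsilon$ below that point. This utility is strictly increasing and concave. Since $u_1'/w'$ is nondecreasing on $[0,\infty)$, it is at most as risk averse as $w$.

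Replacing $w$ by $u_1$ leaves \eqref{eq:direction} unchanged if $k\ge3$. If $k=2$, it replaces $w'(t_1)$ by $w'(t_1+\varepsilon)$, so the inequality persists for small $\varepsilon$. Because $u_1'$ is constant near $t_1$, we obtain $\theta_k^{u_1}(t)>\theta_k^{u_1}(t+sd)$ for all small $s>0$. Theorem~\ref{thm:reversal} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[He, Sun, and Xu(2025)]{HSX2025}
He, Wei, Yeneng Sun, and Hanping Xu (2025). ``Monotone Equilibrium, Admissibility and Perfection.'' arXiv:2509.01358.

\bibitem[He, Sun, and Xu(2026)]{HSX2026}
He, Wei, Yeneng Sun, and Hanping Xu (2026). ``Universal Nonexistence of Monotone Equilibrium in Multiunit Auctions with Risk Aversion.'' arXiv preprint, November 2026.

\bibitem[Jackson and Swinkels(2005)]{JacksonSwinkels2005}
Jackson, Matthew O., and Jeroen M. Swinkels (2005). ``Existence of Equilibrium in Single and Double Private Value Auctions.'' \emph{Econometrica} 73(1), 93--139.

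\bibitem[McAdams(2003)]{McAdams2003}
McAdams, David (2003). ``Isotone Equilibrium in Games of Incomplete Information.'' \emph{Econometrica} 71(4), 1191--1214.

\bibitem[McAdams(2006)]{McAdams2006}
McAdams, David (2006). ``Monotone Equilibrium in Multi-Unit Auctions.'' \emph{Review of Economic Studies} 73(4), 1039--1056.

\bibitem[McAdams(2007)]{McAdams2007}
McAdams, David (2007). ``On the Failure of Monotonicity in Uniform-Price Auctions.'' \emph{Journal of Economic Theory} 137(1), 729--732.

\bibitem[Milgrom and Weber(1985)]{MilgromWeber1985}
Milgrom, Paul R., and Robert J. Weber (1985). ``Distributional Strategies for Games with Incomplete Information.'' \emph{Mathematics of Operations Research} 10(4), 619--632.

\bibitem[Radner and Rosenthal(1982)]{RadnerRosenthal1982}
Radner, Roy, and Robert W. Rosenthal (1982). ``Private Information and Pure-Strategy Equilibria.'' \emph{Mathematics of Operations Research} 7(3), 401--409.

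\bibitem[Reny(1999)]{Reny1999}
Reny, Philip J. (1999). ``On the Existence of Pure and Mixed Strategy Nash Equilibria in Discontinuous Games.'' \emph{Econometrica} 67(5), 1029--1056.

\bibitem[Reny(2011)]{Reny2011}
Reny, Philip J. (2011). ``On the Existence of Monotone Pure-Strategy Equilibria in Bayesian Games.'' \emph{Econometrica} 79(2), 499--553.

\bibitem[Topkis(1978)]{Topkis1978}
Topkis, Donald M. (1978). ``Minimizing a Submodular Function on a Lattice.'' \emph{Operations Research} 26(2), 305--321.

\end{thebibliography}
\end{document}
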